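# Tracking the Best Expert on an Unknown Graph: Running Time versus Loss per Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herbster and Warmuth showed that the cost of identifying the next best expert drops from log n to a constant when the algorithm is given a sparse graph of likely shifts. We study the case in which the graph is not given.

Suppose the comparison sequence uses s of the n experts. For bounded mixable losses, such as the square loss, we give an algorithm that takes n^{O(m)} operations per trial and competes with all proximity graphs at once. Up to constant factors, it adds (log s)/m per shift to the known-graph bound. For m ≤ log s it also pays a one-time overhead O(s^ω log n), where ω > 1 is any constant.

Our main result is a matching conditional lower bound. Under the Strongish Planted Clique Hypothesis there is an ω > 1 for which no algorithm with this overhead has

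(loss per shift) × (exponent of the running time) = o(log s).

If the hypothesis holds for every clique exponent below 1/2, then every ω < 2 is covered. The bound holds even when the comparison sequence has no loss and each expert has at most two successors. On such sequences an exponential-time algorithm pays a constant per shift, with overhead O(s log n).

**Keywords:** on-line learning, shifting experts, proximity, computational lower bounds, planted clique

## 1. Introduction

We work in the on-line model of prediction with expert advice. On each of ℓ trials, n experts announce predictions and a master algorithm announces its own. An outcome is then revealed, and everyone is charged a loss. Herbster and Warmuth (1998) compare the master with a *partition*, which cuts the trials into k+1 segments and follows expert e_i on segment i. For bounded losses their VARIABLE-SHARE Algorithm pays two charges per shift. A charge of order ln n names the next expert. A charge of order ln(2+L/k) locates the shift, where L is the loss of the partition.

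Section 8 of their paper reduces the first charge. The PROXIMITY-VARIABLE-SHARE Algorithm is given a stochastic matrix λ that says which experts tend to follow which. It replaces k ln n by

$$\Lambda=\sum_{i=1}^k\ln\frac1{\lambda_{e_{i-1},e_i}}.\tag{1}$$

In their example the experts sit on a circle, and λ decays with the inverse square of the distance. Shifts between nearby experts then give Λ = O(k).

We ask how much of this saving survives when λ is unknown. There is no statistical obstacle. Suppose a partition with no loss uses s experts, each followed by at most two others. There are at most n^{3s} candidate graphs. Running the algorithm once for each graph and aggregating the runs (Vovk, 1998) gives total loss O(k + s ln n). However, this takes exponential time.

Efficient algorithms are known for several related goals. One can use a given Markov model of the shifts (Vovk, 1999; Koolen & de Rooij, 2013), approximate a given automaton (Mohri & Yang, 2018), or learn the shifting rate (Monteleoni & Jaakkola, 2003). One can also learn which s experts are in use. This lowers the naming charge to about ln s (Bousquet & Warmuth, 2002; Koolen, Adamskiy & Warmuth, 2012; Robinson & Herbster, 2021). To our knowledge, ln s is the smallest charge previously guaranteed in polynomial time for an unknown graph with two successors per expert.

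We describe the range between ln s and a constant. Our WORD-SHARE Algorithm has an integer parameter m and takes O(m²n^m log n) operations per trial. Let the loss be bounded and mixable, and tune the algorithm for k and L. Then for all λ and all γ ∈ (0,1] simultaneously, its additional loss is

$$O\Big(\frac{\Lambda}{\gamma}+k\ln\big(2+\tfrac Lk\big)+\frac km\ln s+m^3s^{1+\gamma}\ln n\Big).$$

Thus polynomial time divides the charge ln s by any desired constant, and time n^{O(log s)} makes it constant.

We then show that this tradeoff is optimal up to constant factors, assuming that planted cliques are hard to detect. Call the coefficient of k the *price*, and the term independent of k the *overhead*. We prove three statements.

- Under the Strongish Planted Clique Hypothesis, time (nℓ)^m and price π are incompatible if πm = o(log s). The overhead may be s^ω polylog n, for an ω ∈ (1,2) determined by the hypothesis (Theorem 2). In particular, with this overhead no polynomial-time algorithm improves the order of the charge ln s.
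- Under the ordinary Planted Clique Hypothesis, no polynomial-time algorithm has constant price and overhead n^{1+o(1)} (Theorem 3).
- Under a stronger version of the first hypothesis, for sparser graphs, the first statement holds with n in place of s (Theorem 4).

The hard sequences have a partition with no loss and at most two successors per expert. They also fit the inverse-square circle example, with the order of the experts around the circle hidden.

The closest earlier work is that of Sharan, Kakade, Liang and Valiant (2018). For data generated by a hidden Markov model with n states, they show that a window of m observations gives error (log n)/m. They also give conditional lower bounds on the sample size of efficient predictors. Earlier hardness results for such models are due to Kearns et al. (1994) and Mossel and Roch (2005). These lower bounds allow more data than ours, but they concern a small additive error and do not rule out a constant price per shift. Our upper bound has a similar 1/m form. It holds for arbitrary sequences, and its window consists of m unobserved segments of unknown lengths.

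Several of our tools are borrowed. The algorithm uses specialists (Freund, Schapire, Singer & Warmuth, 1997) that copy the master while asleep (Chernov & Vovk, 2009). Koolen et al. (2012) applied this idea to recurring experts, and we apply it to recurring strings of experts. The reduction hides the input clique among cliques that it plants itself, as do Kothari, Vempala, Wein and Xu (2023). Its tuples of vertices resemble the graph products used by Manurangsi, Rubinstein and Schramm (2021). Awasthi, Charikar, Lai and Risteski (2015) used planted cliques to bound regret in a different on-line problem.

Section 2 gives the definitions and Section 3 the algorithm, which is analyzed in Section 4. Section 5 constructs the adversary, and Section 6 derives the lower bounds. The proofs in these last two sections do not depend on Sections 3 and 4.

## 2. Preliminaries

On trial t expert i predicts x_{t,i}, the algorithm predicts ŷ_t, and the outcome is y_t. All of these lie in [0,1], and n ≥ 2. The loss of an algorithm A on a sequence S is L(S,A) = Σ_t L(y_t,ŷ_t). A partition P with k shifts has experts e_0,…,e_k, with e_{i−1} ≠ e_i. Its loss L(P) is the total loss of these experts on their own segments. We write log for the logarithm to base 2.

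For the upper bounds, L takes values in [0,1] and is *mixable*. This means that there are constants c and η = 1/c, and a prediction function **pred**, such that

$$L(y,\mathbf{pred}(v,x))\le-c\ln\sum_iv_ie^{-\eta L(y,x_i)}\tag{2}$$

for all x and y and all probability vectors v. For the square and Hellinger losses, **pred** may be the weighted mean (Herbster & Warmuth, 1998, Figure 2). Our operation counts assume that **pred** takes O(n) operations.

For the lower bounds, L may be the square, Hellinger, absolute or relative entropy loss. The outcomes will be binary. Call a trial a *mistake* if |ŷ_t − y_t| ≥ 1/2. We use only two facts about these losses: a mistake costs at least 1/4, and L(y,y) = 0.

A *proximity matrix* is a stochastic matrix λ with zero diagonal. Each circular order of the experts defines an *inverse-square matrix*, in which λ_{i,j} is proportional to dist(i,j)^{−2}.

**Definition 1.** The class 𝒮(n,s,k) contains the sequences with n experts, binary predictions and binary outcomes that have a partition with all of the following properties.

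1. It has loss zero, at most k shifts, and at most s distinct experts.
2. Each expert is directly followed by at most two distinct experts.
3. For the inverse-square matrix of some circular order, Λ ≤ 2k.

Requiring both of the last two properties only strengthens a lower bound.

**Definition 2.** Consider a randomized algorithm that is told n, s, k and ℓ. It has *exponent* m, *price* π and *overhead* F if it processes any ℓ examples in time O((nℓ)^m), and its expected loss on each sequence of 𝒮(n,s,k) is at most

$$\pi k+O\big(k\ln(2+\ell/k)\big)+F .$$

Here m, π and F may depend on s and n. We take m and π to be positive integers, computable in time polynomial in their arguments.

The middle term makes the lower bounds apply also to algorithms whose guarantees grow with ℓ. Our own algorithm does not need it.

We now state the hypotheses. Fix β ∈ (0,1/2). A *test at density p* receives a graph on V vertices. The graph is either G(V,p), or G(V,p) with a clique added on a uniformly random set of ⌈V^β⌉ vertices. For all large V, the test must identify each case with probability at least 2/3.

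- **PC(β).** No test at density 1/2 runs in polynomial time.
- **SPC(β).** No test at density 1/2 runs in time V^{o(log V)}.
- **Sparse SPC(β).** For every efficiently computable integer function b with 1 ≤ b = o(log V), no test at density 2^{−b} runs in time V^{o((log V)/b)}.

The planted clique problem goes back to Jerrum (1992) and Kučera (1995). The Strongish Planted Clique Hypothesis of Manurangsi et al. (2021) says that SPC(β) holds for some β. Sum-of-squares lower bounds support it for every β < 1/2 (Barak et al., 2019). The sparse version is a stronger assumption, which we use only in Theorem 4. It says that exhaustive search for a clique of size O((log V)/b) is optimal up to the constant in the exponent.

## 3. The Algorithm

A *word* is a string of between 1 and m expert names. Let U ≤ 2n^m be the number of words, and let G = ⌈log U⌉.

For each word u and each g ∈ {0,…,G}, the algorithm keeps a *ring* of states 0,1,…,|u|. State j ≥ 1 is labeled with the expert u_j. State 0 is *idle*, and it follows state |u|. Each state has a weight and a fixed *rate*. The rate is α for a labeled state and α2^{−g} for the idle state. The number of rings is R = U(G+1) ≤ U², so ln R ≤ 4m ln n.

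> **Parameters:** An integer m ≥ 1, and 0 < α ≤ α_0 := min{1/2, η/8}.
>
> **Initialization:** Every idle state has weight 1/R. Every other state has weight 0.
>
> **Prediction:** Let v_{t,i} be proportional to the total weight of the states labeled i. If all these totals are zero, let v_t be uniform. Predict ŷ_t = **pred**(v_t,x_t).
>
> **Loss Update:** A state labeled i has loss z = L(y_t,x_{t,i}). An idle state has loss z = L(y_t,ŷ_t). Multiply the weight of each state by e^{−ηz}.
>
> **Share Update:** Simultaneously, each state with rate a and loss z passes the fraction az of its weight to the next state of its ring.

*Figure 1.* The WORD-SHARE Algorithm.

The algorithm keeps O(m²n^m log n) weights and spends a constant number of operations on each per trial.¹ Weight never moves between rings. A ring bets that its word will occur from time to time, and relies on the master in between.

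## 4. Word-share Analysis

In this section A is the WORD-SHARE Algorithm. We bound the total weight from above and the weight of one ring from below.

**Lemma 1.** *After the last trial, the total weight is at most e^{−ηL(S,A)}.*

**Proof:** The total weight starts at one. On trial t the Loss Update multiplies the idle weight by e^{−ηL(y_t,ŷ_t)}. By (2), it multiplies the total labeled weight by at most the same factor. The Share Update preserves the total. ∎

Now unroll one ring into a line of positions 0,1,2,…, where position j is a copy of state j mod (|u|+1). Write a_j for its rate and z_{t,j} for its loss on trial t. Run the updates on this line, starting with weight 1/R at position 0. The line and the ring then always have the same total weight.

**Lemma 2.** *For any positions 0 ≤ p_1 ≤ … ≤ p_ℓ, the final weight of the ring is at least*

$$\frac1R\;\prod_{j<p_\ell}\big(a_je^{-\eta}\big)\;\prod_{t=1}^{\ell}e^{-(\eta+2a_{p_t})z_{t,p_t}}.$$

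**Proof:** Let w_{t,j} be the weight at position j at the start of trial t. Define

$$\Phi_t(p)=\sum_{j\le p}\theta_{j,p}\,w_{t,j},\qquad \theta_{j,p}=\prod_{i=j}^{p-1}a_ie^{-\eta}.$$

Then Φ_1(0) = 1/R, and Φ_t(p) is at most the weight of the ring. Also

$$\Phi_t(p+1)\ge a_pe^{-\eta}\,\Phi_t(p).\tag{3}$$

Expand Φ_{t+1}(p) in terms of the weights w_{t,j}. For j < p, put z = z_{t,j}. The coefficient of w_{t,j} is

$$e^{-\eta z}\big[(1-a_jz)\theta_{j,p}+a_jz\,\theta_{j+1,p}\big]=\theta_{j,p}\,e^{-\eta z}\big[1+z(e^\eta-a_j)\big]\ge\theta_{j,p}.$$

The inequality holds because a_j ≤ 1 and e^{ηz} ≤ 1 + z(e^η−1) on [0,1].

For j = p, put z = z_{t,p}. The coefficient is e^{−ηz}(1−a_pz). This is at least e^{−(η+2a_p)z}, since a_pz ≤ 1/2. Hence

$$\Phi_{t+1}(p)\ge e^{-(\eta+2a_p)z_{t,p}}\,\Phi_t(p).\tag{4}$$

Before each trial t, use (3) to advance to position p_t. Then apply (4). ∎

A *parsing* of a partition cuts the string e_0…e_k into consecutive words. The next theorem charges the algorithm for encoding these words, under a code chosen in hindsight.

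**Theorem 1.** *Let L be mixable with range in [0,1]. Let P be a partition with k shifts, parsed into words u^1,…,u^K, of which D are distinct. For every probability distribution q on words,*

$$L(S,A)-L(P)\le\frac{c}{1-4c\alpha}\Big[\sum_{i=1}^K\ln\frac2{q(u^i)}+(k+1+K)\Big(\eta+\ln\frac1\alpha\Big)+6\alpha L(P)+4Dm\ln n\Big].$$

**Proof:** Fix a word u that occurs K_u ≥ 1 times in the parsing. We may assume that q(u) > 0. Let L_u and A_u be the losses of the partition and of the algorithm on the trials covered by these occurrences. Put g_u = min{G, ⌈log(1/q(u))⌉}, so that

$$q(u)/2\le2^{-g_u}\le q(u)+1/U.\tag{5}$$

In the ring (u,g_u), choose positions that follow the partition during the occurrences of u and are idle on all other trials. Their total loss is L_u + L(S,A) − A_u. Each occurrence needs one step out of an idle position and at most |u| steps out of labeled positions.

Compare the bounds of Lemmas 1 and 2, take logarithms, and cancel ηL(S,A). This gives

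$$\eta(A_u-L_u)\le\ln R+K_u\ln\frac2{q(u)}+K_u(|u|+1)\Big(\eta+\ln\frac1\alpha\Big)+2\alpha L_u+2\alpha2^{-g_u}L(S,A).$$

Now sum over the D distinct words. We have ΣA_u = L(S,A), ΣL_u = L(P) and ΣK_u(|u|+1) = k+1+K. By (5), Σ2^{−g_u} ≤ 2. So the last two terms sum to at most

$$6\alpha L(P)+4\alpha\big(L(S,A)-L(P)\big).$$

Move the second summand to the left and divide by η − 4α = (1−4cα)/c. ∎

To compete with a proximity matrix, we end a word as soon as it would become too improbable, in the manner of Tunstall (1967). This keeps D small even when λ is dense.

**Corollary 1.** *Let L be mixable with range in [0,1], and set α = α_0 k̂/(k̂+L̂). Let P be any partition with 1 ≤ k ≤ k̂ shifts, loss at most L̂, and s distinct experts. For every proximity matrix λ and every γ ∈ (0,1],*

$$L(S,A)-L(P)\le C\Big[\frac\Lambda\gamma+\hat k\ln\Big(2+\frac{\hat L}{\hat k}\Big)+\frac km\ln s+m^3s^{1+\gamma}\ln n\Big],$$

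*where Λ is given by (1) and C depends only on c.*

**Proof:** Let the *cost* of a word be the sum of ln(1/λ_{i,j}) over its consecutive pairs (i,j). If the word u starts with one of the s experts of P, put q(u) = e^{−cost(u)}/(sm). Otherwise put q(u) = 0. The words of each length have total mass 1/m, so q is a distribution.

Let B = γ ln(sm). Parse greedily, always taking the longest word of cost at most B. Consider any word other than the last. Either it has length m, or its cost together with that of the next shift exceeds B. Therefore K ≤ 1 + k/m + Λ/B, and

$$\sum_i\ln\frac1{q(u^i)}\le\Lambda+K\ln(sm)\le\Lambda+\frac\Lambda\gamma+\frac km\ln s+k+\ln(sm).$$

Every word used has q(u) ≥ (sm)^{−1−γ}, so D ≤ (sm)^{1+γ} ≤ m²s^{1+γ}. Finally, K ≤ k+1, 1−4cα ≥ 1/2, 6αL(P) ≤ 3k̂, and ln(1/α) = O(ln(2+L̂/k̂)). Substitute these bounds into Theorem 1. ∎

**Corollary 2.** *Let L be the square or Hellinger loss, and fix ω > 1. For 1 ≤ m ≤ log s, the WORD-SHARE Algorithm with α = α_0 has exponent O(m), price O((log s)/m), and overhead O(s^ω log n).*

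**Proof:** Apply Corollary 1 with L̂ = 0, Λ ≤ 2k and a fixed γ < min{1, ω−1}. A partition with no shifts is covered directly by Theorem 1. ∎

## 5. The Adversary

We turn a tracking algorithm into a planted clique test. The examples come in *episodes*. Most episodes are predicted perfectly by one of Q hidden chains of experts. The test creates Q−1 of the chains itself, and the clique in its input, if there is one, supplies the remaining chain.

A successful tracking algorithm must do well on a typical chain, and it cannot tell which chain came from the input. If there is no clique, then the episodes built from the input consist of fair coin flips.

### 5.1. Parameters and episodes

Fix β. Let the input graph have V vertices and density 2^{−b}. Let r be a positive integer with rb ≤ log V. Put

$$\kappa=\lceil V^\beta\rceil,\qquad\delta=\kappa/V,\qquad M=\lceil\log V\rceil^5,\qquad N=\lceil M/\delta\rceil.$$

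Let Q be an integer of the form 2^d − 2 with N ≤ Q ≤ 3N^r. There will be T = Q⌊κ/M⌋ episodes. All estimates below hold as V → ∞, uniformly in r, b and Q. Since N ≤ V for large V, both d and log T are O(log²V).

Set aside ⌈V/√M⌉ vertices as *rows*, and another rMN vertices as *columns*. Together they number o(V). Divide the columns into M *layers*, each made of r *groups* of N columns. A *tuple* of a layer consists of one column from each of its groups.

There are three kinds of experts:

- M identical experts for each tuple of each layer;
- Q+1 *guides*, which always predict 0;
- two experts Z_0 and Z_1, which always predict 0 and 1 respectively.

Figure 2 builds an episode from a binary vector ξ indexed by the columns.

> 1. Play d trials with outcome 0.
> 2. For each layer in order, and for each group Γ of that layer in order:
>    - (a) Draw Y uniformly from {0,1}^b.
>    - (b) For each column v ∈ Γ, set X_v = Y if ξ_v = 1. Otherwise draw X_v uniformly from the other 2^b−1 strings.
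>    - (c) Play b *active* trials whose outcomes are the bits of Y. An expert of this layer whose tuple contains v ∈ Γ predicts the bits of X_v.
>
> All draws are independent. A tuple expert predicts 0 on the trials outside its layer.

*Figure 2.* The episode built from ξ.

We set

$$n=M^2N^r+Q+3,\qquad s=(M+1)Q+3,\qquad k=3TM,\qquad\ell=T(d+Mrb).$$

For large V these satisfy

$$k\ge Q\kappa,\qquad\ell\le rbk,\qquad n\ell\le V^{3r}.\tag{6}$$

Call an episode *easy* if the algorithm makes at most Mrb/4 mistakes on its Mrb active trials, and *hard* otherwise. Call ξ *blank* if its entries are independent Bernoulli(2^{−b}) variables, independent of the past.

**Lemma 3.** *For any algorithm, an episode built from a blank vector is easy with probability at most e^{−M/8}.*

**Proof:** Given Y, each X_v equals Y with probability 2^{−b}. It equals any other given string with probability (1−2^{−b})/(2^b−1) = 2^{−b}. The strings X_v are therefore independent, uniform, and jointly independent of Y.

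Thus each active outcome is a fair coin, given all that the algorithm has seen. The number of mistakes stochastically dominates a Binomial(Mrb, 1/2) variable. Hoeffding's inequality gives the bound e^{−Mrb/8}. ∎

### 5.2. The ideal process

Put σ = 1/(Q−1+1/δ). Since Qδ ≥ M, we have 1/(2Q) ≤ σ ≤ 1/Q.

The *ideal process* first draws sets of columns C_1,…,C_Q. Each column enters each set independently with probability δ. The process then generates T episodes, independently given these sets.

For each i ∈ {1,…,Q}, an episode has *type i* with probability σ. In that case ξ equals 1 on C_i and has independent Bernoulli(2^{−b}) entries elsewhere. With the remaining probability σ(1/δ−1) ≤ 1/M, the vector ξ is blank.

**Lemma 4.** *With probability 1−o(1), the ideal process produces a sequence in 𝒮(n,s,k).*

**Proof:** The probability that some C_i misses some group is at most QrM(1−δ)^N ≤ QrMe^{−M} = o(1). Condition on this not happening.

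For each i and each group, choose a uniformly random column of C_i in that group. This gives a tuple τ_{i,j} ⊆ C_i in each layer j. By symmetry within the groups, these tuples are independent, and each is uniform over the N^r tuples of its layer. The probability that some tuple is chosen at least M times is at most

$$MN^r\binom QM N^{-rM}\le MN^r\,\frac{3^M}{M!}=o(1).$$

Outside this event we can assign a different expert to each pair (i,j), namely one of the M copies of τ_{i,j}. The M experts assigned to i, in the order of the layers, form *chain i*. In an episode of type i, the j-th expert of chain i is correct throughout layer j.

By Markov's inequality, the number of blank episodes exceeds T/(rb) with probability at most rb/M = o(1). Assume that it does not.

We now describe the partition. Take a complete binary tree of depth d. Place the guides at its Q+1 internal nodes. At its Q+2 leaves place Z_0, Z_1 and the first experts of the chains. During the first d trials of an episode, the partition descends from the root, using one guide per trial. In an episode of type i it descends toward chain i and then follows that chain. In a blank episode it descends toward Z_y, where y is the first active outcome, and then follows Z_{y_t} on each active trial t.

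This partition has no loss and uses at most s experts. It has at most T(d+M) + (T/(rb))·Mrb ≤ k segments. A guide is followed only by its two children. A chain expert is followed only by the next expert of its chain, or by the root if it is the last. Each Z_y is followed only by Z_{1−y} or the root. This proves the first two properties in Definition 1.

For the third, order the experts so that each chain is consecutive and Z_0 is next to Z_1. The normalizing constant of the inverse-square matrix is at most 2Σ_{j≥1} j^{−2} < e^{1.2}. So a shift between neighbors adds at most 1.2 to Λ, and any shift adds at most 1.2 + 2 ln n. At most d+1 shifts per episode are not between neighbors. Since (d+1) ln n = O(log⁴V) = o(M),

$$\Lambda\le1.2k+2T(d+1)\ln n\le2k.\qquad∎$$

### 5.3. The test

> 1. Draw C_2,…,C_Q as in the ideal process.
> 2. Feed T episodes to the tracking algorithm, making the following choice independently for each.
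>    - (a) For each i ∈ {2,…,Q}, with probability σ generate an episode of type i.
>    - (b) With the remaining probability σ/δ, generate a *graph episode*. Take the next unused row, and let ξ record the columns adjacent to it. If no row is left, stop and answer "no clique".
> 3. Answer "clique" if some graph episode was easy, and "no clique" otherwise.

*Figure 3.* The planted clique test.

**Lemma 5.** *Suppose that a tracking algorithm has expected loss at most rbk/500 on every sequence of length ℓ in 𝒮(n,s,k). Then Figure 3 is a test at density 2^{−b}. If the algorithm has exponent m, the test runs in time V^{O(rm)}.*

**Proof:** The sets and examples can be generated in time V^{O(r)}. The time bound then follows from (6).

Suppose that the graph has no planted clique. Each row is used only once, so every graph episode is built from a blank vector. By Lemma 3, the test answers "clique" with probability at most Te^{−M/8} = o(1).

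Now suppose that a clique is planted. We use Theorem 4 of Diaconis and Freedman (1980): for an urn with V balls of two colors, the color sequences of j draws with and without replacement are within total variation distance 4j/V. We use only o(V) vertices. So, at a cost of o(1) in probability, we may assume that each row and column belongs to the clique independently with probability δ.

The expected number of graph episodes is Tσ/δ ≤ V/M. The rows therefore run out with probability at most 1/√M. At a further cost of o(1), we may assume an unlimited supply of rows.

Let C_1 be the set of columns in the clique. A graph episode has type 1 if its row is in the clique, and is blank otherwise. Type 1 thus has probability (σ/δ)δ = σ. The test is now running exactly the ideal process.

Each hard episode costs the algorithm at least Mrb/16. By the assumed loss bound and Lemma 4, the expected number of hard episodes is at most

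$$\frac{3TMrb/500}{Mrb/16}+o(T)=(0.096+o(1))\,T.$$

Permuting the indices 1,…,Q does not change the law of the ideal process. The examples are built from the vectors ξ alone, without reference to these indices. Hence all Q types have the same expected number of hard episodes, which is at most (0.096+o(1))T/Q.

The number of episodes of type 1 is binomial with mean at least T/(2Q), and T/Q → ∞. So it is at least T/(3Q) with probability 1−o(1). If the test answers "no clique", then all of these episodes are hard. By Markov's inequality this has probability at most 0.288 + o(1), which is below 1/3 for large V. ∎

## 6. Lower Bounds

Consider an algorithm with price π and overhead F. By (6), its expected loss on the sequences of Lemma 5 is at most

$$\big(\pi+O(\ln(2+rb))+F/k\big)\,k.$$

Hence there is an integer constant C_0, depending on the algorithm, such that Lemma 5 applies for large V whenever

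$$rb=C_0\pi\le\log V\qquad\text{and}\qquad F=o(k).\tag{7}$$

The three theorems come from three choices of r, b and Q. For an integer X ≥ 2, let Q(X) be the least number of the form 2^d−2 that is at least X. Then X ≤ Q(X) ≤ 3X. Each theorem holds for the square, Hellinger, absolute and relative entropy losses.

**Theorem 2.** *Assume SPC(β), and let ω < 1/(1−β). No algorithm has overhead O(s^ω polylog n), exponent m(s) and price π(s) with*

$$\pi(s)\,m(s)=o(\log s).$$

**Proof:** Suppose that such an algorithm exists. Take b = 1 and Q = Q(N). Then s = V^{1−β+o(1)}, and s does not depend on r. Take r = C_0π(s), which is o(log V).

By (6), k ≥ Nκ ≥ V and log n = O(log²V). The overhead is thus at most V^{(1−β)ω+o(1)} = o(k), so (7) holds. Lemma 5 gives a test at density 1/2 that runs in time V^{O(rm)} = V^{o(log V)}. This contradicts SPC(β). ∎

For the square and Hellinger losses and 1 < ω < 1/(1−β), Theorem 2 and Corollary 2 match. The product of price and exponent can be made O(log s) for every order of exponent from 1 to log s. Under SPC(β) it cannot be made o(log s).

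The next theorem measures the overhead by the number of all experts. Recall that exponential time achieves loss O(k + n ln n).

**Theorem 3.** *Assume PC(β) for some β. Then no algorithm has constant exponent, constant price and overhead n^{1+o(1)}. Under SPC(β), the same holds for every exponent m(n) = o(log n).*

**Proof:** Take b = 1, the constant r = C_0π, and Q = Q(N^r). Then n ≤ 2M²Q and log n = O(log V). By (6),

$$k\ge Q\kappa\ge nV^{\beta-o(1)}.$$

The overhead is nV^{o(1)} = o(k), so (7) holds. Lemma 5 gives a test at density 1/2 that runs in time V^{O(m)}. This is polynomial in the first case and V^{o(log V)} in the second. ∎

In the proof of Theorem 2 we have n = s^{Θ(π)}, so most experts are never used by the partition. With sparser input graphs we can take s = n^{1−o(1)}.

**Theorem 4.** *Assume Sparse SPC(β), and let ω < 1/(1−β). No algorithm has overhead O(n^ω), exponent m(n) and price π(n) with π(n)m(n) = o(log n).*

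**Proof:** Take r = 1 and Q = Q(N). Then n = V^{1−β+o(1)}, and n does not depend on b. Take b = C_0π(n), which is o(log V). Again k ≥ V and the overhead is o(k), so (7) holds. Lemma 5 gives a test at density 2^{−b} that runs in time V^{O(m)} = V^{o((log V)/b)}. ∎

## 7. Conclusion

A sparse proximity graph on s experts is worth only O(s log n) loss to an algorithm with unlimited time. For an efficient algorithm it can be worth a logarithmic amount on every shift. The WORD-SHARE Algorithm trades time for this knowledge, paying O((log s)/m) per shift in time n^{O(m)}. Under the Strongish Planted Clique Hypothesis, and for the overheads in Theorem 2, no algorithm has a better order of tradeoff.

Two questions remain open. First, our lower bounds stop short of quadratic overhead, because the reduction needs a clique of size below √V. We do not know whether a larger polynomial overhead permits constant price in polynomial time. Second, we do not know whether the conclusion of Theorem 4 follows from the hypothesis at density 1/2 alone.

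## Notes

1. The updates only add and multiply nonnegative numbers. A relative rounding error of O(1/ℓ) per weight per trial changes the bounds in Lemmas 1 and 2 by constant factors, which adds O(1) to ln R. For the square and Hellinger losses, rounding the prediction to within 1/ℓ² has the same effect. Corollary 2 therefore also holds when bit operations are counted.
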